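\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\title{The optimal base in moment comparison for\\ homogeneous Gaussian chaoses in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $1\le p<q<\infty$ we determine the least $\kappa_{p,q}$ such that $\|h\|_q\le\kappa_{p,q}^d\|h\|_p$ for every degree $d$ and every $d$-homogeneous Gaussian chaos $h$ with coefficients in a normed space. It is given by an obstacle problem in the plane, which we solve explicitly for $p=1$. The optimal $L_2$-$L_1$ base is $\kappa_{1,2}=1.566\ldots$. These numbers are also lower bounds on the Hamming cube. In particular, the inequality $\|h\|_2\le 2^{d/2}\|h\|_1$ for Rademacher chaoses in normed spaces, proved for $d=1$ by Lata\l a and Oleszkiewicz and conjectured for $d=2$ by Pe\l czy\'nski, fails for all sufficiently large $d$.
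\end{abstract}

\section{Introduction}

This note is about the growth, in the degree, of the constants in moment comparison inequalities. It starts from \cite[Section~1.2]{IX}, where Ivanisvili and Xie bound the optimal exponential base of the $L_2$-$L_1$ comparison for scalar polynomials on the Hamming cube. They explain that Szarek's inequality and a conjecture of Pe\l czy\'nski point to the base $\sqrt2$, and they exceed this base with polynomials that are not homogeneous. Pe\l czy\'nski's conjecture concerns \emph{homogeneous} polynomials with coefficients in an \emph{arbitrary normed space}, and that is the class we study.

Our first result identifies the optimal base for Gaussian chaoses in this class, for all $1\le p<q<\infty$. The second evaluates it at $p=1$. The third concerns the Hamming cube: in normed spaces the base $\sqrt2$ fails even for homogeneous polynomials, and for a range of exponents the vector-valued constants are exponentially larger than the scalar ones.

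Each result is stated below together with its background. All proofs are in Section~\ref{proofs}.

\subsection{Gaussian chaoses in normed spaces}

Let $\He_k$ be the monic probabilists' Hermite polynomials. A \emph{$d$-homogeneous Gaussian chaos} with coefficients in a real or complex normed space $X$ is a function
\[
h(w)=\sum_{\alpha_1+\dots+\alpha_n=d}a_\alpha\,\He_{\alpha_1}(w_1)\cdots\He_{\alpha_n}(w_n),\qquad w\in\R^n,\quad a_\alpha\in X.
\]
Put $\|h\|_p=(\int\|h\|^p\,d\gamma_n)^{1/p}$, where $\gamma_n$ is the standard Gaussian measure. Let $G_d(p,q)$ be the supremum of $\|h\|_q/\|h\|_p$ over all $n$, all $X$ and all such $h\ne0$.

For $d=1$, the S-inequality of Lata\l a and Oleszkiewicz \cite{LO99} shows that scalars are extremal. For general $d$, the hypercontractive argument of Borell \cite{Borell84}, followed by H\"older's inequality, gives
\[
G_d(p,q)\le\Big(\frac{q-1}{p-1}\Big)^{d/2}\quad(p>1),\qquad G_d(1,2)\le e^d.
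\]
When $p\ge2$ the first base is optimal, by Larsson-Cohn's asymptotics for Hermite polynomials \cite{LC}. When $p<2$, complex hypercontractivity gives better bounds for scalar chaoses, such as $\|h\|_2\le e^{d/2}\|h\|_1$ \cite{IT}, but that tool is not available in a general normed space. See \cite{EI} for related inequalities on the cube, and \cite{Galatan} for sharp scalar bounds in the opposite direction. We are not aware of an earlier determination of the base in normed spaces for any $p<2$.

For $z=x+iy\in\C$ and $p>1$, set
\[
H_p(z)=\frac{x^2}{2(p-1)}+\frac{y^2}{2}.
\]
Let $H_1(z)=y^2/2$ if $x=0$, and $H_1(z)=+\infty$ otherwise. Define the obstacle
\begin{equation}\label{eq:Q}
Q_p(z)=\inf_{0<\rho\le1}\big(\rho^2H_p(z)-\log\rho\big)=
\begin{cases}
H_p(z),& H_p(z)\le\frac12,\\[2pt]
\frac12+\frac12\log\big(2H_p(z)\big),& H_p(z)\ge\frac12.
\end{cases}
\end{equation}
Let $\mathcal U_p$ be the class of subharmonic functions $u$ on $\C$ with $u\le Q_p$ and $u(z)\le\log^+|z|+O(1)$. Put
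\begin{equation}\label{eq:kappa}
V_p(z)=\sup_{u\in\mathcal U_p}u(z),\qquad
\log\kappa_{p,q}=\sup_{x\in\R}\Big(V_p(x)-\frac{x^2}{2(q-1)}\Big).
\end{equation}
We have $0\le V_p\le V_1$, so Theorem~\ref{thm:explicit} below shows that $1\le\kappa_{p,q}<\infty$.

\begin{theorem}\label{thm:main}
Let $1\le p<q<\infty$ and $d\ge1$. Every $d$-homogeneous Gaussian chaos $h$ with coefficients in a normed space satisfies
\[
\|h\|_q\le\kappa_{p,q}^{\,d}\,\|h\|_p.
\]
The base is optimal: $\lim_{d\to\infty}G_d(p,q)^{1/d}=\kappa_{p,q}$.
\end{theorem}

For the upper bound we restrict $h$ to a random complex line, whose direction is a nearly optimal drift in the Bou\'e--Dupuis formula \cite{BD}. The use of this formula for functional inequalities is due to Borell \cite{Borell00} and Lehec \cite{Lehec}. For the lower bound we use the fact that, in a supremum norm, a homogeneous chaos of degree $j$ can imitate the power $\rho^j$ of a free parameter $\rho\in[-1,1]$. Both arguments lead to the same weighted extremal problem for polynomials in one variable, of the kind studied in \cite{ST}.

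\subsection{The $L_2$-$L_1$ base}

At $p=1$ the obstacle problem has a closed-form solution.

\begin{theorem}\label{thm:explicit}
We have $V_1(0)=0$ and, for $x>0$,
\begin{equation}\label{eq:V1}
V_1(\pm x)=\frac1\pi\Big(x+\arctan x-x^2\arctan\frac1x+2\int_0^x\frac{\arctan t}{t}\,dt\Big).
\end{equation}
The number $\kappa_{1,2}=\exp\max_{x>0}\big(V_1(x)-x^2/2\big)$ satisfies $1.566<\kappa_{1,2}<1.567$.
\end{theorem}

For comparison, $\sqrt2=1.414\ldots$ and $\sqrt e=1.648\ldots$.

\begin{remark}
The proof gives $V_1(x)\le4|x|/\pi$, and hence $\log\kappa_{1,q}\le8(q-1)/\pi^2$. Letting $q\downarrow1$ in Theorem~\ref{thm:main}, we obtain
\[
\int\|h\|\log\|h\|\,d\gamma_n\le\frac{8d}{\pi^2}
\]
for every $d$-homogeneous Gaussian chaos with $\|h\|_1=1$.
\end{remark}

\subsection{Rademacher chaoses and Pe\l czy\'nski's conjecture}

Let $R_d(p,q)$ be the analogue of $G_d(p,q)$ for the \emph{$d$-homogeneous Rademacher chaoses}
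\[
h(x)=\sum_{|S|=d}a_S\prod_{j\in S}x_j,\qquad x\in\{-1,1\}^n,\quad a_S\in X,
\]
under the uniform measure. Szarek \cite{Szarek} found the sharp scalar $L_2$-$L_1$ constant $\sqrt2$ in degree one; see \cite{TT} for a recent proof. Lata\l a and Oleszkiewicz \cite{LO94} proved that $R_1(1,2)=\sqrt2$ as well. Pe\l czy\'nski conjectured that $R_2(1,2)=2$; see \cite{Ole}. Ivanisvili and Tkocz \cite[Remark~5]{IT}, writing about scalar chaoses, record the belief that the best constant in degree $d$ is $2^{d/2}$, and cite Pe\l czy\'nski's conjecture as an instance. This is the value given by $(x_1+x_2)\cdots(x_{2d-1}+x_{2d})$.

In normed spaces this pattern breaks down, and so does the agreement between scalar and vector-valued constants.

\begin{theorem}\label{thm:cube}
For all $d\ge1$ and $1\le p<q<\infty$ we have $R_d(p,q)\ge G_d(p,q)$. Moreover:
\begin{enumerate}
\item[(i)] $R_d(1,2)>1.566^{\,d}>2^{d/2}$ for all sufficiently large $d$.
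\item[(ii)] If $1<p<2$ and $q\ge p/(p-1)$, then $\kappa_{p,q}>\sqrt{q-1}$. For these exponents and large $d$, both $R_d(p,q)$ and $G_d(p,q)$ exceed the corresponding optimal scalar constants by a factor exponential in $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
The failure of the base $\sqrt2$ occurs in uniformly convex spaces. Fix one example from (i), which we may place in some $\ell_\infty^m$. It remains an example in $\ell_r^m$ for all large finite $r$. Its tensor powers in independent variables again take values in $\ell_r$, and their moment ratios multiply.
\end{remark}

We do not determine the optimal base on the cube. For $(p,q)=(1,2)$ it lies between $\kappa_{1,2}$ and $e$. Our examples need large degree and vector coefficients, so they contradict neither Pe\l czy\'nski's conjecture in degree two nor the value $2^{d/2}$ for scalars.

\section{Proofs}\label{proofs}

Throughout, $Z$ is a standard Gaussian variable or vector. For a polynomial $\phi$ on $\C^n$ and $b\in\R^n$, a shift of contour gives $\E\phi(Z+ib)=e^{|b|^2/2}\,\E\big[\phi(Z)e^{i\langle b,Z\rangle}\big]$. Hence
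\begin{equation}\label{eq:shift}
|\E\phi(Z+ib)|\le e^{|b|^2/2}\,\E|\phi(Z)|.
\end{equation}
We use standard facts about subharmonic functions \cite{Ransford} and the following two theorems.

\smallskip\noindent
\emph{Hypercontractivity} \cite{Nelson}. Let $T_\rho F(w)=\E F(\rho w+\sqrt{1-\rho^2}\,Z)$, where $0<\rho\le1$. For $p\ge1$,
\begin{equation}\label{eq:nelson}
\|T_\rho F\|_{r(\rho)}\le\|F\|_p,\qquad r(\rho):=1+\frac{p-1}{\rho^2}.
\end{equation}

\noindent
\emph{The Bou\'e--Dupuis formula} \cite{BD,Lehec}. Let $(B_t)$ be a standard Brownian motion in $\R^n$, and let $\varphi:\R^n\to\R$ be Borel and bounded below. Then
\begin{equation}\label{eq:BD}
\log\int e^\varphi\,d\gamma_n=\sup_v\ \E\Big[\varphi\Big(B_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1|v_t|^2\,dt\Big],
\end{equation}
where $v$ runs over progressively measurable processes with $\E\int_0^1|v_t|^2dt<\infty$. This form follows from the one for bounded $\varphi$ by monotone convergence.

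\subsection{Proof of Theorem~\ref{thm:main}}

We begin with three lemmas in one complex variable.

\begin{lemma}[Products of random polynomials]\label{lem:product}
Let $\Phi:\C\to(-\infty,+\infty]$ be lower semicontinuous, with $\Phi(z)-d\log|z|\to+\infty$ as $z\to\infty$. Let $g(z)=\sum_{k=0}^dc_kz^k$ be a random polynomial such that $L:=\log^+\sum_k|c_k|$ is integrable and
\[
\E\log|g(z)|\le\Phi(z)\qquad\text{for all }z\in\C.
\]
Suppose that $\E\log|g(z_0)|>-\infty$, and let $\eps>0$. Then for every sufficiently large integer $N$ there is a polynomial $\Pi_N$ of degree at most $Nd$ with
\[
\log|\Pi_N|\le N(\Phi+\eps)\ \text{ on }\C,\qquad
\log|\Pi_N(z_0)|\ge N\big(\E\log|g(z_0)|-\eps\big).
\]
\end{lemma}

\begin{proof}
We have $\log|g(z)|\le L+d\log^+|z|$. Choose $R\ge1$ such that $\Phi(z)\ge\E L+d\log|z|$ for $|z|\ge R$. By monotone convergence and lower semicontinuity, every point is the center of a closed disc $D$ with
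\[
\E\sup_D\log|g|<\inf_D\Phi+\eps.
\]
Finitely many such discs cover $\{|z|\le R\}$. Let $\Pi_N$ be the product of $N$ independent copies of $g$. Apply the strong law of large numbers to $L$, to $\log|g(z_0)|$, and to the finitely many variables $\sup_D\log|g|$. All of them have integrable positive parts. Almost surely, both required inequalities hold for all large $N$.
\end{proof}

For real $N\ge1$, consider the operators on polynomials
\[
S_Nf(z)=\E f\big(z+Z/\sqrt N\big),\qquad S_N^{-1}P(t)=\E P\big(t+iZ/\sqrt N\big).
\]
They equal $\exp(\pm\frac1{2N}\frac{d^2}{dz^2})$, so they are mutually inverse and preserve the degree. Up to scaling, $S_N$ is the Segal--Bargmann transform.

\begin{lemma}[Inversion]\label{lem:inversion}
Let $1\le r<\infty$ and $N\ge1$. Let $P$ be a polynomial of degree at most $N$ with $|P|\le e^{NH_r}$ on $\C$. Then $f=S_N^{-1}P$ satisfies
\[
|f(t)|\,e^{-Nt^2/(2r)}\le C_r\sqrt N\,(1+|t|)\,e^{-t^2/(2r)},\qquad t\in\R,
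\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
By Bernstein's lemma, a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^N\le(1+2|z|)^N$ on $\C$. Since $|P|\le e^{N/2}$ on $[-i,i]$, we get $|P(z)|\le(4(1+|z|))^N$. As $\min(1,a^N)\le a$ for $a\ge0$, it follows that
\begin{equation}\label{eq:majorant}
|P(z)|\,e^{-NH_r(z)}\le4(1+|z|)\,e^{-H_r(z)}.
\end{equation}
Fix $t\in\R$ and let $x=(r-1)t/r$. Then $H_r(x)+(t-x)^2/2=t^2/(2r)$, also when $r=1$. By \eqref{eq:shift},
\[
|f(t)|\le e^{N(t-x)^2/2}\,\E\big|P\big(x+iZ/\sqrt N\big)\big|
=e^{Nt^2/(2r)}\sqrt{\frac N{2\pi}}\int_\R|P(x+iy)|\,e^{-NH_r(x+iy)}\,dy.
\]
By \eqref{eq:majorant}, the last integral is at most a constant $A_r$ independent of $t$ and $N$. Thus
\[
|f(t)|\le A_r\sqrt N\,e^{Nt^2/(2r)},\qquad t\in\R.
\]
Now repeat the argument for \eqref{eq:majorant} with $f/(A_r\sqrt N)$ and the segment $[-1,1]$. This gives the claim with $C_r=4A_r$.
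\end{proof}

\begin{lemma}[Reduction to the real axis]\label{lem:real}
Every $u\in\mathcal U_p$ satisfies $u\le\log\kappa_{p,q}+H_q$ on $\C$.
\end{lemma}

\begin{proof}
Fix $b\in\R$ and consider the subharmonic function
\[
\tilde u(z)=\tfrac12\big(u(z+ib)+u(\bar z+ib)\big)-\tfrac12b^2.
\]
The average of $H_p(z+ib)$ and $H_p(\bar z+ib)$ is $H_p(z)+b^2/2$. Hence $\tilde u\le\rho^2H_p-\log\rho$ for every $\rho\in(0,1]$, and $\tilde u\in\mathcal U_p$. For real $x$ we obtain
\[
u(x+ib)-\frac{b^2}2=\tilde u(x)\le V_p(x)\le\log\kappa_{p,q}+\frac{x^2}{2(q-1)}.\qedhere
\]
\end{proof}

\subsubsection{The upper bound}

The real span of the coefficients of $h$ is finite-dimensional, so it embeds into real spaces $\ell_\infty^m$ with distortion arbitrarily close to $1$. We may therefore assume that $\|h\|=\max_{j\le m}|h_j|$, where the $h_j$ are real $d$-homogeneous chaoses. Extend them to $\C^n$ as polynomials. Fix $\eps>0$ and put
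\[
F=\max(\eps,|h_1|,\dots,|h_m|),\qquad \Lambda=\log\frac{\|F\|_q}{\|F\|_p},\qquad d'=d+\eps.
\]
We will prove
\begin{equation}\label{eq:goal}
\Lambda\le d'\log\kappa_{p,q}+3\eps.
\end{equation}
Letting $\eps\to0$ then gives the inequality of the theorem.

\smallskip\noindent
\emph{Step 1: a random line.}
Apply \eqref{eq:BD} to $\varphi=q\log F$. There is a drift $v$ such that, with $s^2=\E\int_0^1|v_t|^2dt$ and $s\ge0$,
\begin{equation}\label{eq:drift}
\E\log F\Big(B_1+\int_0^1v_t\,dt\Big)\ge\log\|F\|_q+\frac{s^2}{2q}-\eps.
\end{equation}
If $s=0$, Jensen's inequality bounds the left side by $\log\|F\|_p$, and \eqref{eq:goal} follows. Otherwise set $U=s^{-1}\int_0^1v_t\,dt$, so that $\E|U|^2\le1$.

For $x\in\R$ and $0<\rho\le1$, apply \eqref{eq:BD} to $\varphi=r(\rho)\log T_\rho F$ with the drift $xv/s$. Together with \eqref{eq:nelson}, this gives
\begin{equation}\label{eq:realline}
\E\log T_\rho F(B_1+xU)\le\log\|F\|_p+\frac{x^2}{2r(\rho)}.
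\end{equation}

\smallskip\noindent
\emph{Step 2: complex points of the line.}
By homogeneity, $T_\rho h_j=\rho^dh_j$, as an identity of polynomials on $\C^n$. For $a,b\in\R^n$ and $0<\rho<1$, inequality \eqref{eq:shift} therefore yields
\[
F(a+ib)\le\rho^{-d}\exp\Big(\frac{\rho^2|b|^2}{2(1-\rho^2)}\Big)\,T_\rho F(a).
\]
The constant $\eps$ in the definition of $F$ causes no difficulty, because the right side is at least $\eps$. Combining this with \eqref{eq:realline}, we find for $z=x+iy$ that
\begin{equation}\label{eq:W}
\E\log\frac{F(B_1+zU)}{\|F\|_p}\le W_\rho(z):=-d'\log\rho+\frac{x^2}{2r(\rho)}+\frac{\rho^2y^2}{2(1-\rho^2)}.
\end{equation}
This also holds for $\rho=1$, if the last term is read as $0$ for $y=0$ and as $+\infty$ for $y\ne0$.

The function $(\rho,z)\mapsto W_\rho(z)$ is lower semicontinuous on $(0,1]\times\C$, and
\[
W_\rho(z)\ge-d'\log\rho+\frac{\rho^2|z|^2}{2p}.
\]
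Hence $\Phi:=\min_{0<\rho\le1}W_\rho$ is lower semicontinuous and $\Phi(z)\ge d'\log|z|-O(1)$.

\smallskip\noindent
\emph{Step 3: a single polynomial.}
Let $h_*$ be the first of the polynomials $\eps,h_1,\dots,h_m$ whose modulus at $B_1+sU$ equals $F(B_1+sU)$. Set
\[
g(z)=\frac{h_*(B_1+zU)}{\|F\|_p}.
\]
This random polynomial has degree at most $d$, and its coefficients are $O\big((1+|B_1|+|U|)^d\big)$. By \eqref{eq:W} and \eqref{eq:drift},
\[
\E\log|g|\le\Phi\ \text{ on }\C,\qquad \E\log|g(s)|\ge\Lambda+\frac{s^2}{2q}-\eps.
\]
For all large $N$, Lemma~\ref{lem:product} provides a polynomial $\Pi_N$ of degree at most $Nd$ such that
\begin{equation}\label{eq:PiN}
\log|\Pi_N|\le N(W_\rho+\eps)\quad(0<\rho\le1),\qquad
\log|\Pi_N(s)|\ge N\Big(\Lambda+\frac{s^2}{2q}-2\eps\Big).
\end{equation}

\smallskip\noindent
\emph{Step 4: passage to the obstacle $Q_p$.}
Fix $0<\theta<1$, and put
\[
M=Nd',\qquad f(z)=\sqrt{1-\theta}\;e^{-N\eps}\,\Pi_N\big(\sqrt{\theta d'}\,z\big),\qquad P=S_Mf.
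\]
Let $0<\rho<1$ and $r=r(\rho)$. By \eqref{eq:PiN}, for real $a$ and $b$,
\[
|f(a+ib)|\le\sqrt{1-\theta}\;\rho^{-M}\exp\Big(\frac{M\theta a^2}{2r}+\frac{M\rho^2b^2}{2(1-\rho^2)}\Big).
\]
Given $z=x+iy$, choose $b=(1-\rho^2)y$, so that $(y-b)^2+\rho^2b^2/(1-\rho^2)=\rho^2y^2$. By \eqref{eq:shift},
\begin{align*}
|P(z)|&\le e^{M(y-b)^2/2}\,\E\big|f\big(x+Z/\sqrt M+ib\big)\big|\\
&\le\sqrt{1-\theta}\;\rho^{-M}e^{M\rho^2y^2/2}\;\E\exp\Big(\frac{\theta(\sqrt M\,x+Z)^2}{2r}\Big)\\
&=\sqrt{\frac{1-\theta}{1-\theta/r}}\;\rho^{-M}\exp\Big(\frac{M\rho^2y^2}{2}+\frac{M\theta x^2}{2(r-\theta)}\Big)
\le\rho^{-M}e^{M\rho^2H_p(z)}.
\end{align*}
For $p>1$ the last step uses $\theta/(r-\theta)\le1/(r-1)=\rho^2/(p-1)$. For $p=1$ only $x=0$ has to be considered.

Take the infimum over $\rho$. Since $\deg P\le M$, we conclude that $M^{-1}\log|P|\in\mathcal U_p$. By Lemma~\ref{lem:real}, $|P|\le\kappa_{p,q}^Me^{MH_q}$. Lemma~\ref{lem:inversion}, with exponent $q$, now gives
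\[
|f(t)|\le C_q'\sqrt M\,\kappa_{p,q}^M\,e^{Mt^2/(2q)},\qquad t\in\R.
\]
Set $t=s/\sqrt{\theta d'}$ and compare with the lower bound in \eqref{eq:PiN}. Taking logarithms, dividing by $N$ and letting $N\to\infty$, we get
\[
\Lambda+\frac{s^2}{2q}-3\eps\le d'\log\kappa_{p,q}+\frac{s^2}{2q\theta}.
\]
The number $s$ does not depend on $\theta$. Letting $\theta\uparrow1$ proves \eqref{eq:goal}.\qed

\subsubsection{Optimality of the base}

The next lemma is where vector coefficients are used.

\begin{lemma}[Homogenization]\label{lem:hom}
Let $b_0,\dots,b_d\in\C$, not all zero, and let
\[
F(\xi)=\max_{-1\le\rho\le1}\Big|\sum_{k=0}^db_k\,\He_k(\xi)\,\rho^{d-k}\Big|,\qquad\xi\in\R.
\]
Then $G_d(p,q)\ge\|F\|_q/\|F\|_p$, where the norms are taken with respect to $\gamma_1$.
\end{lemma}

\begin{proof}
For $m\ge2$ define $h^{(m)}:\R\times\R^m\to C(S^{m-1})$ by
\[
h^{(m)}(\xi,w)(\omega)=\sum_{k=0}^db_k\,\He_k(\xi)\,m^{-(d-k)/2}\,\He_{d-k}(\langle w,\omega\rangle),\qquad\omega\in S^{m-1}.
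\]
For a unit vector $\omega$, the function $\He_j(\langle w,\omega\rangle)$ is a $j$-homogeneous chaos in $w$. Thus $h^{(m)}$ is a $d$-homogeneous Gaussian chaos. Its supremum norm is
\[
\|h^{(m)}(\xi,w)\|=\max_{|\rho|\le|w|/\sqrt m}\Big|\sum_{k=0}^db_k\,\He_k(\xi)\,m^{-(d-k)/2}\,\He_{d-k}(\sqrt m\,\rho)\Big|.
\]
As $m\to\infty$, the polynomials $m^{-j/2}\He_j(\sqrt m\,\rho)$ converge coefficientwise to $\rho^j$, and $|w|/\sqrt m\to1$ in probability. Hence $\|h^{(m)}(\xi,w)\|-F(\xi)\to0$ in probability. Moreover, $\|h^{(m)}\|\le C(1+|\xi|+|w|/\sqrt m)^d$ with $C$ independent of $m$, and every moment of this majorant is bounded in $m$. Therefore $\|h^{(m)}\|_r\to\|F\|_r$ for every finite $r$.
\end{proof}

Fix $u\in\mathcal U_p$, a real $x$ with $u(x)>-\infty$, and $\eps>0$. The function $u(z)-\frac12\log(1+|z|^2)$ is bounded above, so the Riesz representation on the Riemann sphere gives
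\[
u(z)=c+\int_\C\log\frac{|z-\zeta|}{\sqrt{1+|\zeta|^2}}\,d\mu(\zeta)
\]
for a constant $c$ and a positive measure $\mu$ of mass at most $1$. Let $g$ be the random polynomial $e^c(z-\zeta)/\sqrt{1+|\zeta|^2}$ with $\zeta$ chosen according to $\mu$, and let $g=e^c$ with the remaining probability. Then $g$ has degree at most $1$, its coefficients are bounded, and $u=\E\log|g|$.

The function $Q_p$ is nonnegative and lower semicontinuous, and $Q_p(z)\ge\log|z|-O(1)$. Apply Lemma~\ref{lem:product} to $g$, with $\Phi=(1+\eps)Q_p$, $z_0=x$ and $N=\lfloor d/(1+\eps)\rfloor$, and multiply the result by $e^{-N\eps}$. For every large $d$ we obtain a polynomial $P(z)=\sum_{k=0}^dc_kz^k$ with
\begin{equation}\label{eq:P}
|P|\le e^{dQ_p}\ \text{ on }\C,\qquad\log|P(x)|\ge N\big(u(x)-2\eps\big).
\end{equation}

For $-1\le\rho\le1$ put $P_\rho(z)=\sum_kc_kz^k\rho^{d-k}$. If $\rho\ne0$, then \eqref{eq:Q} gives $Q_p(z/\rho)\le H_p(z)-\log|\rho|$. Therefore
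\begin{equation}\label{eq:Prho}
|P_\rho(z)|=|\rho|^d\,|P(z/\rho)|\le e^{dH_p(z)}.
\end{equation}
By continuity, this bound also holds for $\rho=0$. Let $f_\rho=S_d^{-1}P_\rho$. Since $\He_k(\xi)=\E(\xi+iZ)^k$, we have
\[
f_\rho\big(\xi/\sqrt d\big)=\sum_{k=0}^dc_kd^{-k/2}\,\He_k(\xi)\,\rho^{d-k}.
\]
So $F(\xi)=\max_{|\rho|\le1}|f_\rho(\xi/\sqrt d)|$ has the form required in Lemma~\ref{lem:hom}.

By \eqref{eq:Prho}, Lemma~\ref{lem:inversion} applies to every $f_\rho$ with the same bound. Hence
\[
\|F\|_p^p=\sqrt{\frac d{2\pi}}\int_\R\max_{|\rho|\le1}|f_\rho(t)|^p\,e^{-dt^2/2}\,dt
\le C_p^p\,d^{(p+1)/2}\int_\R(1+|t|)^p\,d\gamma_1(t),
\]
and so $\|F\|_p=O(d)$. On the other hand, by H\"older's inequality,
\[
|P(x)|=|S_df_1(x)|=\Big|\E\Big[f_1\big(Z/\sqrt d\big)\,e^{\sqrt d\,xZ-dx^2/2}\Big]\Big|
\le\|F\|_q\exp\Big(\frac{d\,x^2}{2(q-1)}\Big).
\]
Lemma~\ref{lem:hom} and \eqref{eq:P} now yield
\[
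\liminf_{d\to\infty}\frac1d\log G_d(p,q)\ge\frac{u(x)-2\eps}{1+\eps}-\frac{x^2}{2(q-1)}.
\]
Let $\eps\to0$ and take the suprem over $u$ and $x$. The right side becomes $\log\kappa_{p,q}$. Together with the upper bound, this proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

For $p=1$ the obstacle is finite only on the imaginary axis. Write $Q(s)=Q_1(is)$, so that $Q(s)=s^2/2$ for $|s|\le1$ and $Q(s)=\frac12+\log|s|$ for $|s|\ge1$. Extend these boundary values harmonically to both half-planes:
\[
\mathcal P(x+iy)=\frac1\pi\int_\R\frac{|x|\,Q(s)}{x^2+(y-s)^2}\,ds\quad(x\ne0),\qquad\mathcal P(iy)=Q(y).
\]
This function is continuous on $\C$. Since $0\le Q(s)\le\frac12+\log|1+is|$, we have
\begin{equation}\label{eq:growth}
0\le\mathcal P(z)\le\tfrac12+\log(1+|z|).
\end{equation}
For $x>0$, integration by parts gives
\[
\mathcal P(x)=\frac2\pi\int_0^1s\arctan\frac xs\,ds+\frac2\pi\int_1^\infty\frac1s\arctan\frac xs\,ds,
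\]
which equals the right side of \eqref{eq:V1}. Differentiating in $x$,
\begin{equation}\label{eq:derivative}
\mathcal P'(x)=\frac2\pi\int_0^\infty\frac{\min(s^2,1)}{s^2+x^2}\,ds
=\frac2\pi\Big(1-x\arctan\frac1x+\frac{\arctan x}x\Big).
\end{equation}
In particular, $\mathcal P$ is concave on $[0,\infty)$ and $\mathcal P'(0+)=4/\pi$.

\begin{lemma}[The Poisson extension is extremal]\label{lem:poisson}
We have $V_1=\mathcal P$ on $\C$.
\end{lemma}

\begin{proof}
Let $u\in\mathcal U_1$. In each half-plane, $u-\mathcal P$ is subharmonic, has nonpositive upper limits at the boundary, and grows at most logarithmically. By the Phragm\'en--Lindel\"of principle, $u\le\mathcal P$. In view of \eqref{eq:growth}, it remains to prove that $\mathcal P$ is subharmonic across the imaginary axis.

The function $D=\partial_x\mathcal P-i\partial_y\mathcal P$ is holomorphic in the right half-plane. Since $\mathcal P$ is even in $y$, it agrees with \eqref{eq:derivative} on the positive axis. Hence
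\[
\frac\pi2D(z)=1-z\arctan\frac1z+\frac{\arctan z}z=1-\frac{\pi z}2+\Big(z+\frac1z\Big)\arctan z.
\]
The second expression shows that $D$ extends continuously to the imaginary axis, including the points $0$ and $\pm i$. The first shows that $D(z)\to0$ as $z\to\infty$. For $y>0$, $y\ne1$,
\[
\frac\pi2\operatorname{Re}D(\pm iy)=1+\frac{1-y^2}{2y}\log\Big|\frac{1+y}{1-y}\Big|.
\]
This is positive for $y<1$. It is nonnegative for $y>1$, by the inequality $\log t\le\frac12(t-1/t)$ at $t=(y+1)/(y-1)$. By the minimum principle, $\partial_x\mathcal P\ge0$ in the right half-plane.

For $\delta>0$ put $\mathcal P_\delta(x+iy)=\mathcal P(\delta+|x|+iy)$. This function is harmonic for $x\ne0$. In the strip $|x|<\delta$ it is the maximum of the two harmonic functions $\mathcal P(\delta\pm x+iy)$. So it is subharmonic on $\C$. It converges locally uniformly to $\mathcal P$ as $\delta\to0$, and therefore $\mathcal P\in\mathcal U_1$.
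\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Lemma~\ref{lem:poisson} proves \eqref{eq:V1}. For the numerical bounds, let $\psi(x)=V_1(x)-x^2/2$. We have
\[
\arctan\tfrac34=0.643501\ldots,\qquad\arctan\tfrac43=0.927295\ldots,
\]
\[
\int_0^{3/4}\frac{\arctan t}t\,dt=\sum_{k\ge0}\frac{(-1)^k(3/4)^{2k+1}}{(2k+1)^2}=0.710570\ldots.
\]
By \eqref{eq:V1} and \eqref{eq:derivative},
\[
0.44864<\psi(\tfrac34)<0.44865,\qquad|\psi'(\tfrac34)|<0.01.
\]
Since $\psi''\le-1$ on $(0,\infty)$, the maximum of $\psi$ exceeds $\psi(\frac34)$ by at most $\frac12\psi'(\frac34)^2$. Thus $0.4486<\log\kappa_{1,2}<0.4487$, which gives $1.566<\kappa_{1,2}<1.567$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

We pass to the cube by the central limit theorem, as in \cite{IT,IX}, in a way that preserves homogeneity. For $x\in\{-1,1\}^m$, let $e_k(x)$ be the $k$th elementary symmetric polynomial, and put $E_k=k!\,m^{-k/2}e_k$. The identity $e_1e_k=(k+1)e_{k+1}+(m-k+1)e_{k-1}$ becomes
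\[
E_{k+1}=E_1E_k-k\Big(1-\frac{k-1}m\Big)E_{k-1}.
\]
So $E_k$ is a polynomial in $E_1=(x_1+\dots+x_m)/\sqrt m$ whose coefficients tend to those of $\He_k$ as $m\to\infty$.

In a $d$-homogeneous Gaussian chaos $h$, replace each $\He_k(w_j)$ by $E_k(x^{(j)})$, where $x^{(1)},\dots,x^{(n)}$ are disjoint blocks of $m$ signs. The result is a $d$-homogeneous Rademacher chaos. It converges in law to $h$ as $m\to\infty$, and each of its moments stays bounded. Hence its $L_p$ and $L_q$ norms converge to those of $h$. This proves $R_d(p,q)\ge G_d(p,q)$, and (i) follows from Theorems~\ref{thm:main} and~\ref{thm:explicit}.

For (ii), consider $Q_2$. It equals $|z|^2/2$ in the unit disc and $\frac12+\log|z|$ outside, and it is of class $C^1$. So it is subharmonic. Since $p<2$, we have $Q_2\le Q_p$, with strict inequality off the imaginary axis. The point $x_0=\sqrt{q-1}$ is larger than $1$, and
\[
Q_2(x_0)-\frac{x_0^2}{2(q-1)}=\frac12\log(q-1).
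\]
Choose a closed disc $\Delta\subset\{\operatorname{Re}z>0\}$ containing $\frac12$ and $x_0$ in its interior. Let $\widetilde Q$ be obtained from $Q_2$ by replacing it inside $\Delta$ with the harmonic extension of its boundary values. Then $\widetilde Q$ is subharmonic on $\C$. Because $Q_2$ is not harmonic near $\frac12$, the strong maximum principle gives $\widetilde Q(x_0)>Q_2(x_0)$.

The function $Q_p-Q_2$ has a positive minimum on $\Delta$. Hence $(1-\eta)Q_2+\eta\widetilde Q\in\mathcal U_p$ for small $\eta>0$. It follows that $V_p(x_0)>Q_2(x_0)$, and so $\kappa_{p,q}>\sqrt{q-1}$.

Finally, \cite[Theorem~1]{IT} states that for $1<p\le2\le q$ every scalar $d$-homogeneous Rademacher chaos satisfies
\[
\|h\|_q\le\max\big\{(q-1)^{d/2},\,(p-1)^{-d/2}\big\}\,\|h\|_p.
\]
By the approximation above, the same bound holds for scalar Gaussian chaoses. For $q\ge p/(p-1)$ the constant equals $(q-1)^{d/2}$. Since $G_d(p,q)^{1/d}\to\kappa_{p,q}>\sqrt{q-1}$, this proves (ii).\qed

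\end{document}
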